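# The Acyclic Bias of Order Embeddings for Directed Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Order embeddings direct an edge by comparing the energies of its two orientations. With the $\ell^1$ energy the result is always a DAG, while the usual squared $\ell^2$ energy can produce a cycle. In this work, we determine how far from acyclic the result can be. Suppose that every edge beats its reversal by a factor $\rho$ in energy. For $n$ nodes in dimension $d$, let $D=\min\{d,\log n\}$. We prove that, for $2\le\rho\le D$, the worst-case fraction of edges in a largest acyclic subgraph is $\frac12+\Theta(\log\rho/\log D)$. For the $\ell^p$ energy with $1\le p\le2$, it is $\frac12+\Theta(2-p+\log\rho/\log D)$. The standard exponent $p=2$ is therefore exactly where the dimension-free bias toward DAGs disappears. The main tool is a dimension-free inequality for arbitrary rankings of a discrete torus.

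## 1 Introduction

Geometric representations of directed graphs are often chosen for their inductive bias. Order embeddings [15] were designed for hierarchies, and their zero-energy pairs form a partial order. A trained model rarely reaches zero energy, however. One then directs each pair toward its lower-energy orientation, a step called *asymmetrization*.

Boratko et al. [3] found that this step is sensitive to the norm. They proved that the $\ell^1$ energy of probabilistic order embeddings [10] always yields a DAG, and they exhibited a directed triangle for the squared $\ell^2$ energy. A single triangle leaves open whether cycles are a minor defect. If a model is confident about the direction of every edge, must most of those edges agree with some hierarchy?

We answer this question with matching bounds.

- **Confidence forces some hierarchy.** An arbitrary oriented graph may have no acyclic subgraph with more than a $\frac12+O(n^{-1/2})$ fraction of its edges. A factor-two margin in energy guarantees $\frac12+\Omega(1/\log\log n)$, and also $\frac12+\Omega(1/\log d)$.
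- **It forces no more than this.** Both bounds are tight for the squared $\ell^2$ energy. However large the margin, some graph oriented with that margin must lose nearly half of its edges to become a DAG.
- **The exponent 2 is critical.** For $1\le p<2$, an advantage of order exactly $2-p$ survives as the size and dimension grow.

## 2 Background

### 2.1 Order Embeddings

For a vector $v$, let $v_+=\max(0,v)$ and $v_-=\max(0,-v)$, coordinatewise. An order embedding is a map $\phi:V\to\mathbb R^d$ with energy

$$E_p(i,j)=\|(\phi(i)-\phi(j))_+\|_p^p,\qquad 1\le p\le2 .$$

The energies $E_{\rm POE}$ and $E_{\rm OE}$ of [3] are $E_1$ and $E_2$. Energies are translation invariant, so requiring nonnegative coordinates changes nothing.

We say that $\phi$ **orients $G=(V,E)$ with margin** $\rho\ge1$ if $\rho E_p(i,j)<E_p(j,i)$ for every $(i,j)\in E$. Equivalently, each edge vector $v=\phi(j)-\phi(i)$ satisfies

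$$\|v_+\|_p^p>\rho\,\|v_-\|_p^p. \tag{1}$$

Margin $1$ is the asymmetrization constraint of [3]. Let $\mathcal G_p(n,d,\rho)$ be the set of directed graphs, with at most $n$ nodes and at least one edge, that can be oriented with margin $\rho$ in dimension $d$.

### 2.2 Acyclic Bias

A *ranking* is a linear order of the nodes. Let $\operatorname{mas}(G)$ be the largest fraction of edges that point forward in a ranking. This is also the fraction of edges in a maximum acyclic subgraph, and it is always at least $\frac12$. We define the **acyclic bias** of the model as

$$A_p(n,d,\rho)=\min_{G\in\mathcal G_p(n,d,\rho)}\operatorname{mas}(G)-\tfrac12 .$$

Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change between occurrences. All implied constants are absolute as well.

## 3 Acyclic Bias of Order Embeddings

### 3.1 The Two Extremes

We begin with two elementary facts, proved in Appendix A. The first explains why a margin is needed.

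**Proposition 1.** *Let $p>1$. Every directed graph without loops or 2-cycles has an order embedding in which $E_p(i,j)<E_p(j,i)$ if and only if $(i,j)$ is an edge.*

The second contains both of the asymmetrization results of [3] for order embeddings.

**Proposition 2.** *Let $n,d\ge2$. Every graph in $\mathcal G_p(n,d,\rho)$ is a DAG if and only if $\rho\ge(\min\{n,d\}-1)^{p-1}$.*

### 3.2 Tight Bounds

**Theorem 1.** *Let $1\le p\le2$, $D=\min\{d,\log n\}$, and $2\le\rho\le D$. Then*

$$A_p(n,d,\rho)=\Theta\left(2-p+\frac{\log\rho}{\log D}\right).$$

For $\rho>D\ge2$ the bias is $\Theta(1)$, since it is nondecreasing in $\rho$. For every fixed $\rho\ge2$, its infimum over $n$ and $d$ is $\Theta(2-p)$, which is zero at $p=2$.

The lower bound comes from a random ranking that is computed from the embedding without seeing the edges.

**Theorem 2.** *Given an order embedding of at most $n$ nodes in dimension $d$, there is a random ranking in which each pair satisfying (1) points forward with probability at least*

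- *(a) $\frac12+\frac{\rho-1}{\rho+1}\left(\frac1p-\frac12\right)$, if $1<p<2$;*
- *(b) $\frac12+\frac{\log\rho}{48\log d}$, if $\frac32\le p\le2$ and $2\le\rho\le d$;*
- *(c) $\frac12+c\,\frac{\log\rho}{\log\log n}$, if $\frac32\le p\le2$ and $2\le\rho\le\log n$.*

The proof, in Appendix B, sorts the nodes by projections onto skewed stable random vectors.

### 3.3 Confident Graphs Far from Every DAG

For the upper bound we use a random step with rare upward jumps of many sizes, balanced by frequent small downward jumps. Fix $0<\varepsilon\le\frac12$ and an integer $K\ge1$. Set

$$w_0=1,\qquad w_j=\varepsilon(1+\varepsilon)^{j-1}4^{-j}\quad(1\le j\le K),\qquad \bar w=\sum_{j=0}^K2^jw_j\le2 .$$

Take independent variables $N_{kj}\sim\mathrm{Poisson}(w_j)$ and $Y_k\sim\mathrm{Poisson}(\bar w)$. Define $v\in\mathbb Z^d$ by

$$v_k=X_k-Y_k,\qquad X_k=\sum_{j=0}^K2^jN_{kj}. \tag{2}$$

For large $d$, the ratio of the two squared $\ell^2$ energies of this step has order $(1+\varepsilon)^K$. The ability of a ranking to detect its direction, in contrast, is bounded independently of $K$.

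**Theorem 3.** *For any $M,d\ge1$, let $x$ be uniform on $\mathbb Z_M^d$ and independent of the step (2). Every function $F:\mathbb Z_M^d\to\mathbb R$ satisfies*

$$\big|\mathbb E\operatorname{sgn}\big(F(x+v)-F(x)\big)\big|\le C\varepsilon .$$

The difficulty is that $F$ is arbitrary. Fourier analysis controls cuts, but the general reduction from rankings to cuts loses a logarithm of the number of nodes [4]. In our application that loss is of order $d\log d$, while $\varepsilon$ can be of order $1/\log d$. We instead study the distribution of $F$ after a noisy step, and measure its changes against its own quantiles (Appendices C and D).

Sampling edges from the step (2) then gives the required graphs (Appendix E).

**Theorem 4.** *For all $d$ above an absolute constant, all $1\le p\le2$, and all $\rho\ge2$, some $G\in\mathcal G_p(d^{3d},d,\rho)$ has*

$$\operatorname{mas}(G)\le\frac12+C\left(2-p+\frac{\log\rho}{\log d}\right).$$

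*Proof of Theorem 1.* For $p\le\frac32$, Proposition 2 and Theorem 2(a) bound the bias below by a constant, which suffices. For $p\ge\frac32$, part (a) gives $\Omega(2-p)$, and parts (b) and (c) give $\Omega(\log\rho/\log D)$.

The upper bound is trivial for bounded $D$. For large $D$, apply Theorem 4 in dimension $d'=\lfloor\sqrt D\rfloor\le d$. The resulting graph has at most $(d')^{3d'}\le e^D\le n$ nodes, and $\log d'=\Theta(\log D)$. ∎

## 4 Related Work

**Geometric embeddings.** Vilnis et al. [16] proved that asymmetrizing conditional probabilities yields a DAG. Boratko et al. [3] gave the two results on order embeddings that motivate this paper. Later work studies cycles in box embeddings [18] and the dimension needed to represent reachability [8]. We know of no earlier bound on the distance from acyclicity in terms of an energy margin.

**Intransitive comparisons.** Asymmetrization is an instance of Tversky's additive difference model [14]. Tversky showed that with three or more attributes, transitivity requires linear difference functions. Theorem 1 quantifies this failure for power functions. Proposition 1 adapts McGarvey's cancellation argument [12]. Without geometric assumptions, the worst-case advantage over $\frac12$ for oriented graphs is $\Theta(n^{-1/2})$ [2, 6].

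**Maximum acyclic subgraph.** Charikar et al. [4] related rankings to cuts and showed that a logarithmic loss is necessary in general. Guruswami et al. [9] used noise and hypercontractivity to replace rankings by coarse partitions. Our Lemma 3 is in the same spirit. Our noise is translation invariant, however, and we let the partition vary with the starting point.

**Techniques.** Skewed stable projections were used for data streams by Li [11], and the formula for their sign is due to Zolotarev [19]. Theorem 2(c) combines them with Bartal's random partitions [1] and the classical Mazur map. Lemma 3 uses a weak form of the level-one inequality [13]. Lemma 4 is an analogue, for probability distributions, of Dorronsoro's square-function estimate [7]. Young's inequality [17] connects these estimates to rankings. Directed $\ell^p$ distances were studied for graph partitioning in [5].

## 5 Conclusion

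We determined the acyclic bias of order embeddings up to absolute constants, jointly in the number of nodes, the dimension, the margin, and the exponent $p\in[1,2]$.

These are worst-case results, and they do not predict what training will find. They also concern only the orientation of given edges: Theorem 4 does not require an energy threshold to reject the non-edges. We have not determined the sharp constants. In particular, the guarantee in Theorem 2(a) tends to $1/p$ as $\rho\to\infty$, and we leave open whether that limit is optimal.

## References

[1] Y. Bartal. Probabilistic approximation of metric spaces and its algorithmic applications. *FOCS*, 1996.

[2] B. Berger and P. Shor. Tight bounds for the maximum acyclic subgraph problem. *J. Algorithms*, 1997.

[3] M. Boratko, D. Zhang, N. Monath, L. Vilnis, K. Clarkson, and A. McCallum. Capacity and bias of learned geometric embeddings for directed graphs. *NeurIPS*, 2021.

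[4] M. Charikar, K. Makarychev, and Y. Makarychev. On the advantage over random for maximum acyclic subgraph. *FOCS*, 2007.

[5] M. Charikar, K. Makarychev, and Y. Makarychev. Directed metrics and directed graph partitioning problems. *SODA*, 2006.

[6] W. Fernandez de la Vega. On the maximum cardinality of a consistent set of arcs in a random tournament. *J. Combin. Theory B*, 1983.

[7] J. Dorronsoro. A characterization of potential spaces. *Proc. AMS*, 1985.

[8] P. Gokhale, P. Indyk, Y. Liu, S. Silwal, T. C. Wang, and H. Xu. Compact geometric representations of hierarchies. arXiv:2606.18520, 2026.

[9] V. Guruswami, R. Manokaran, and P. Raghavendra. Beating the random ordering is hard: Inapproximability of maximum acyclic subgraph. *FOCS*, 2008.

[10] A. Lai and J. Hockenmaier. Learning to predict denotational probabilities for modeling entailment. *EACL*, 2017.

[11] P. Li. Compressed counting. *SODA*, 2009.

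[12] D. McGarvey. A theorem on the construction of voting paradoxes. *Econometrica*, 1953.

[13] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[14] A. Tversky. Intransitivity of preferences. *Psychological Review*, 1969.

[15] I. Vendrov, R. Kiros, S. Fidler, and R. Urtasun. Order-embeddings of images and language. *ICLR*, 2016.

[16] L. Vilnis, X. Li, S. Murty, and A. McCallum. Probabilistic embedding of knowledge graphs with box lattice measures. *ACL*, 2018.

[17] L. C. Young. An inequality of the Hölder type, connected with Stieltjes integration. *Acta Math.*, 1936.

[18] D. Zhang, M. Boratko, C. Musco, and A. McCallum. Modeling transitivity and cyclicity in directed graphs via binary code box embeddings. *NeurIPS*, 2022.

[19] V. Zolotarev. *One-Dimensional Stable Distributions*. AMS, 1986.

## A Asymmetrization Proofs

*Proof of Proposition 1.* For each edge $(i,j)$, add three coordinates. In these, place $i$ at $(2,0,-2)$, place $j$ at $(1,-1,0)$, and place every other node at the origin. They contribute $2^p-2>0$ to $E_p(j,i)-E_p(i,j)$. For every other unordered pair, they contribute equally to the two energies. ∎

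*Proof of Proposition 2.* If $t\in\mathbb R^k$ has coordinate sum at most zero, then

$$\|t_+\|_p^p\le(k-1)^{p-1}\|t_-\|_p^p. \tag{3}$$

Indeed, if $t_+\neq0$, then $t_-$ has at most $k-1$ nonzero entries, so

$$\|t_+\|_p\le\|t_+\|_1\le\|t_-\|_1\le(k-1)^{1-1/p}\|t_-\|_p .$$

If $\rho\ge(d-1)^{p-1}$, then (1) and (3) show that the coordinate sum strictly increases along every edge, so there is no cycle.

Next suppose $\rho\ge(n-1)^{p-1}$, and consider a directed cycle. In each coordinate its at most $n$ increments sum to zero. Applying (3) to these increments and summing over coordinates contradicts (1).

Conversely, let $k=\min\{n,d\}$. The vectors $ke_i-(1,\dots,1)\in\mathbb R^k$, for $1\le i\le k$, sum to zero, and each has energy ratio $(k-1)^{p-1}$. Their partial sums orient a $k$-cycle with any smaller margin. ∎

## B Proof: A Margin Yields a Ranking

**Lemma 1.** *Let $1<\alpha<2$ and $\kappa=\frac1\alpha-\frac12$. For $v\ne0$, set $\beta(v)=(\|v_+\|_\alpha^\alpha-\|v_-\|_\alpha^\alpha)/\|v\|_\alpha^\alpha$. There is a random $g\in\mathbb R^d$ such that, for every $v\neq0$, the variable $\langle g,v\rangle$ has no atoms and is positive with probability at least*

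- *(i) $\frac12-\kappa$ in all cases;*
- *(ii) $\frac12+\beta(v)\kappa$ if $\beta(v)\ge0$;*
- *(iii) $\frac12+\kappa/12$ if $\|v_+\|_\alpha\ge2^{1/4}\|v_-\|_\alpha$.*

*Proof.* Let $\vartheta=\pi(1-\alpha/2)$. For each $\beta\in[-1,1]$, there is a continuous stable law with characteristic function

$$\exp\big(-|t|^\alpha(1-\mathrm i\beta\operatorname{sgn}(t)\tan\vartheta)\big).$$

It is positive with probability $\frac12+\frac1{\pi\alpha}\arctan(\beta\tan\vartheta)$ [19]. Give $g$ independent coordinates with $\beta=1$. Multiplying characteristic functions shows that $\langle g,v\rangle/\|v\|_\alpha$ has this law with parameter $\beta(v)$.

Since $\vartheta/(\pi\alpha)=\kappa$, part (i) follows from $\beta(v)\ge-1$. Part (ii) follows from concavity of $\arctan$ on $[0,\infty)$. In part (iii), $\beta(v)\ge(2^{1/4}-1)/(2^{1/4}+1)>1/12$. ∎

*Proof of Theorem 2.* Let $v$ satisfy (1).

**(a)** Take $\alpha=p$ and sort the nodes by $\langle g,\phi(i)\rangle$. Since $\beta(v)>\frac{\rho-1}{\rho+1}$, Lemma 1(ii) applies.

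**(b)** Sort in the same way with $\frac1\alpha=\frac1p+\delta$, where $\delta=\frac{\log\rho}{4\log d}\le\frac14$. Then $1<\alpha<2$ and $\kappa\ge\delta$. Lemma 1(iii) applies because

$$\|v_+\|_\alpha\ge\|v_+\|_p\ge\rho^{1/2}\|v_-\|_p\ge\rho^{1/2}d^{-\delta}\|v_-\|_\alpha=\rho^{1/4}\|v_-\|_\alpha .$$

**(c)** We use the following result of Bartal [1]. For every $R>0$, a metric space with at most $n$ points has a random partition into clusters of diameter at most $R$, which separates any two points at distance $r$ with probability at most $C_0r(\log n)/R$. Here $C_0\ge1$ is absolute. Set

$$L=200C_0\log n,\qquad \Lambda=L^{100},\qquad \delta=\frac{\log\rho}{16\log\Lambda},\qquad \frac1\alpha=\frac1p+\delta .$$

Again $1<\alpha<2$ and $\kappa\ge\delta$.

*The Mazur map.* Let $\gamma=p/\alpha=1+p\delta$, and apply $\Phi(t)=\operatorname{sgn}(t)|t|^\gamma$ coordinatewise. For $s<t$,

$$2^{1-\gamma}(t-s)^\gamma\le\Phi(t)-\Phi(s)\le\gamma(t-s)\max(|s|,|t|)^{\gamma-1}.$$

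Suppose $\|x\|_p,\|y\|_p\le R$, and write $u=y-x$ and $\tilde u=\Phi(y)-\Phi(x)$. The bounds above, Hölder's inequality, and $\gamma\le e^{p\delta}$ give

$$\|\tilde u_+\|_\alpha\ge\|u_+\|_p\big(\|u_+\|_p/2\big)^{p\delta},\qquad \|\tilde u_-\|_\alpha\le\|u_-\|_p(2eR)^{p\delta}. \tag{4}$$

*The ranking.* Draw $\sigma$ uniformly from $[0,1)$, and let $R_h=\Lambda^{h+\sigma}$ for $h\in\mathbb Z$. Partition $\phi(V)$ in the $\ell^p$ metric at each scale $R_h$, using the trivial partition when $R_h$ exceeds the diameter. Level $h$ is the common refinement of the partitions at all scales $h'\ge h$. These levels form a tree whose leaves are single points.

Choose a point $z_S$ in each cluster $S$, and draw $g$ independently. Sort the children $S'$ of $S$ by $\langle g,\Phi(z_{S'}-z_S)\rangle$. This ranks the leaves. Nodes with the same image are ordered arbitrarily.

*Analysis.* Let $r=\|v\|_p$, and define $h$ by $R_h\le r<R_{h+1}$. Call the tree *good* for our pair if $LR_h\le r\le R_{h+1}/L$ and the pair lies in one cluster at level $h+1$. The first condition fails with probability $0.02$. Given the first, the second fails with probability at most $2C_0(\log n)/L=0.01$.

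In a good tree the pair is first separated at level $h$. The difference $u$ of its two representatives satisfies

$$\|u-v\|_p\le\frac{2r}L\le\frac{\|v_+\|_p}{50\sqrt\rho},$$

using $r\le2\|v_+\|_p$. Hence $\|u_+\|_p\ge0.98\|v_+\|_p$ and $\|u_-\|_p\le1.02\rho^{-1/2}\|v_+\|_p$. In particular, $\|u_+\|_p\ge\rho^{3/8}\|u_-\|_p$ and $\|u_+\|_p\ge4eR_h$. Applying (4) with $R=R_{h+1}$ yields

$$\|\tilde u_+\|_\alpha\ge\rho^{3/8}\Lambda^{-p\delta}\|\tilde u_-\|_\alpha\ge\rho^{1/4}\|\tilde u_-\|_\alpha .$$

Use Lemma 1(iii) for good trees and Lemma 1(i) for all others. The pair points forward with probability at least

$$\tfrac12+\left(\tfrac{0.97}{12}-0.03\right)\kappa\ge\tfrac12+\tfrac{\delta}{20}.$$

Finally, $\log\Lambda=O(\log\log n)$. ∎

## C Variation Bounds

All measures in this section have bounded densities on a bounded interval $\Omega$, and all intervals are half-open. For a signed measure $a$ and $r\ge1$, its $r$-variation norm is

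$$[a]_r=\sup\Big(\sum_i|a(I_i)|^r\Big)^{1/r},$$

where the supremum is over finite families of disjoint intervals. For a partition $\mathcal P$ of $\Omega$ into intervals, let $[a]_{r,\mathcal P}$ be the same supremum with each $I_i$ required to lie inside a part. We also use the Euclidean seminorm

$$|a|_{\mathcal P}=\Big(\sum_{P\in\mathcal P}a(P)^2\Big)^{1/2}.$$

**Lemma 2.** *Let $\mathcal P_0=\{\Omega\}$, and obtain each $\mathcal P_\ell$ by splitting every part of $\mathcal P_{\ell-1}$ into at most four intervals. If $a(\Omega)=0$ and $1\le r\le2$, then*

$$[a]_r\le8\sum_{\ell=1}^m(\#\mathcal P_\ell)^{1/r-1/2}|a|_{\mathcal P_\ell}+2[a]_{r,\mathcal P_m}.$$

*Proof.* Decompose an interval $I\ne\Omega$ as follows. At each level $\ell\le m$, take the parts that are contained in $I$ but whose parents are not. There are at most eight, since at most two parents meet $I$ without being contained in it. What remains of $I$ is at most two intervals, each inside a part of $\mathcal P_m$.

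Disjoint intervals use disjoint pieces. Now apply Minkowski's inequality, and bound the $\ell^r$ norm of $(a(P))_{P\in\mathcal P_\ell}$ by Hölder's inequality. ∎

For probability measures $\mu,\mu'$, put $a=\mu'-\mu$ and $\bar\mu=(\mu+\mu')/2$. Define $\lambda(\mu,\mu')$ as the least $\lambda$ such that

$$[a]_{4/3}\le\lambda\qquad\text{and}\qquad|a(I)|\le\lambda\,\bar\mu(I)^{1/4}\quad\text{for all intervals }I. \tag{5}$$

This number is at most $2$. The next lemma bounds the total effect of independent bits in this sense.

**Lemma 3.** *Let $\sigma_1,\dots,\sigma_k$ be independent uniform signs, and let $T\in\Omega$ be a random variable on the same probability space with bounded density. If $\mu_i^\pm$ is the law of $T$ given $\sigma_i=\pm1$, then*

$$\sum_i\lambda(\mu_i^-,\mu_i^+)^2\le C .$$

*Proof.* Let $\mu$ be the law of $T$, so that $\mu=(\mu_i^-+\mu_i^+)/2$ for every $i$. Put $a_i=\mu_i^+-\mu_i^-$. Then $a_i(I)=2\mathbb E[\sigma_i1_{T\in I}]$.

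For a Euclidean unit vector $(s_i)$, Khintchine's inequality gives $\|\sum s_i\sigma_i\|_{L^8}\le\sqrt7$. By Hölder's inequality, $\sum s_ia_i(I)\le2\sqrt7\,\mu(I)^{7/8}$. Thus

$$\sum_ia_i(I)^2\le28\,\mu(I)^{7/4}.$$

Let $\mathcal P_\ell$ be nested partitions into $2^\ell$ intervals of equal $\mu$-mass, and set $b_i=\sum_{\ell\ge1}2^{\ell/4}|a_i|_{\mathcal P_\ell}$. By Minkowski's inequality,

$$\Big(\sum_ib_i^2\Big)^{1/2}\le\sqrt{28}\sum_{\ell\ge1}2^{\ell/4}2^{-3\ell/8}\le C .$$

It remains to check (5) with $\lambda=8b_i$. Since $|a_i(I)|\le2\mu(I)$, we have $[a_i]_{4/3,\mathcal P_m}\le2\cdot2^{-m/4}\to0$. Lemma 2 therefore gives $[a_i]_{4/3}\le8b_i$.

The decomposition of a single interval $I$ uses only levels with $2^{-\ell}\le\mu(I)$, and its leftover pieces have mass tending to zero. Hence

$$|a_i(I)|\le8\sum_{\ell\ge1:\;2^{-\ell}\le\mu(I)}|a_i|_{\mathcal P_\ell}\le8b_i\,\mu(I)^{1/4}.\qquad∎$$

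From now on, fix $q=15/8$. The following lemma controls second differences at all scales with a single constant.

**Lemma 4.** *Let $(\mu_t)_{t\in\mathbb Z}$ be a periodic sequence of probability measures, and let $\mathbb E_t$ average over a period. Then*

$$\sum_{m\ge0}4^{-m}\,\mathbb E_t\big[\mu_{t+2^m}-2\mu_t+\mu_{t-2^m}\big]_q^2\le C\,\mathbb E_t\,\lambda(\mu_t,\mu_{t+1})^2 .$$

*Proof.* Write $a_t=\mu_{t+1}-\mu_t$, $\bar\mu_t=(\mu_t+\mu_{t+1})/2$, and $\lambda_t=\lambda(\mu_t,\mu_{t+1})$. Fix a block $J_0$ of $2^L$ consecutive integers. For each dyadic sub-block $J$, let $\lambda(J)=\sum_{t\in J}\lambda_t$. If $J$ has left and right halves $J^-,J^+$, let

$$b_J=\sum_{t\in J^+}a_t-\sum_{t\in J^-}a_t .$$

This is a second difference with step $|J|/2$. We will prove

$$\sum_{J:\,|J|\ge2}|J|^{-1}[b_J]_q^2\le C\sum_{t\in J_0}\lambda_t^2. \tag{6}$$

The lemma follows by averaging over translates of $J_0$, dividing by $2^L$, and letting $L\to\infty$.

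*Step 1: local partitions.* For $\ell\ge1$, an *$\ell$-window* is a maximal dyadic block $W$ with $\lambda(W)\le2^{-\ell-1}$. The only $0$-window is $J_0$. Windows of the same level are disjoint, and each $\ell$-window lies in an $(\ell-1)$-window.

We give each $\ell$-window a partition $\mathcal P_\ell(W)$ of $\Omega$ into at most $4^\ell$ intervals, such that

$$\bar\mu_t(P)\le2^{-\ell}\qquad(t\in W,\ P\in\mathcal P_\ell(W)). \tag{7}$$

Start with $\{\Omega\}$ at level $0$. At level $\ell$, choose $t_0\in W$. Split each part of the enclosing $(\ell-1)$-window's partition into four intervals of equal $\bar\mu_{t_0}$-mass. Each new part has $\bar\mu_{t_0}$-mass at most $2^{-\ell-1}$. By (5), replacing $t_0$ by another $t\in W$ changes this mass by at most $\lambda(W)\le2^{-\ell-1}$. This proves (7).

For $t\in W$, (5) and (7) give

$$[a_t]_{q,\mathcal P_\ell(W)}^q\le\lambda_t^{4/3}\big(2^{-\ell/4}\lambda_t\big)^{q-4/3}.$$

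Since $q\le2$ and $\frac14(1-\frac4{3q})=\frac{13}{180}>\frac1{14}$, we obtain

$$|a_t|_{\mathcal P_\ell(W)}\le[a_t]_{q,\mathcal P_\ell(W)}\le2^{-\ell/14}\lambda_t. \tag{8}$$

*Step 2: decomposition.* Set $c_\ell(J)=|b_J|_{\mathcal P_\ell(W)}$ if $J$ lies in an $\ell$-window $W$, and $c_\ell(J)=0$ otherwise. We claim that

$$[b_J]_q\le8\sum_{\ell\ge1}2^{\ell/15}c_\ell(J)+C\min\{1,\lambda(J)\}^{15/14}. \tag{9}$$

If $\lambda(J)=0$, then $b_J=0$. If $\lambda(J)>\frac14$, use $[b_J]_q\le4$. Otherwise let $m\ge1$ be largest with $\lambda(J)\le2^{-m-1}$, so that $2^{-m}<4\lambda(J)$.

Apply Lemma 2 to the partitions of the windows containing $J$, through level $m$. The coefficient at level $\ell$ is at most $8\cdot4^{\ell(1/q-1/2)}=8\cdot2^{\ell/15}$. By (8), the remainder is at most $2\cdot2^{-m/14}\lambda(J)\le C\lambda(J)^{15/14}$. This proves (9).

*Step 3: summation.* Within a window the partition is fixed. Bessel's inequality for the Haar system gives, for each part $P$,

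$$\sum_{J\subseteq W}|J|^{-1}b_J(P)^2\le\sum_{t\in W}a_t(P)^2 .$$

Summing over parts and windows, and using (8),

$$\sum_J|J|^{-1}c_\ell(J)^2\le2^{-\ell/7}\sum_{t\in J_0}\lambda_t^2 .$$

Because $\sum_\ell2^{\ell/15-\ell/14}<\infty$, Minkowski's inequality bounds the contribution of the first term of (9) to (6).

For the second term, let $\lambda_t^*=\max_{J\ni t}\lambda(J)/|J|$. Then

$$\sum_J|J|^{-1}\min\{1,\lambda(J)\}^{15/7}\le\sum_{t\in J_0}\sum_{j\ge0}4^{-j}\min\{1,2^j\lambda_t^*\}^{15/7}\le C\sum_{t\in J_0}(\lambda_t^*)^2 .$$

The last step sums two geometric series, split at $2^j\lambda_t^*=1$, and uses $15/7>2$. Doob's maximal inequality gives $\sum_t(\lambda_t^*)^2\le4\sum_t\lambda_t^2$, which completes (6). ∎

## D Proof: Rankings Barely Detect the Skewed Step

Let $\Pi$ be a finite measure with finite support on $\mathbb Z^d$. A *Poisson step with rates $\Pi$* is $\sum_uN_uu$, where the $N_u\sim\mathrm{Poisson}(\Pi(u))$ are independent. Write

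$$\Delta_uf(y)=f(y+u)-2f(y)+f(y-u).$$

**Proposition 3.** *Let $v$ be a Poisson step with rates $\Pi$, let $x$ be independent and uniform on $\mathbb Z_M^d$, and let $F:\mathbb Z_M^d\to\mathbb R$. The function $H(y)=\mathbb E\operatorname{sgn}(F(x+v+y)-F(x))$ satisfies*

$$\sum_u\Pi(u)\sum_{m\ge0}4^{-m}\big\|\Delta_{2^mu}^2H\big\|_\infty\le C .$$

*Proof.* Only the order of the values of $F$ matters, so assume they are integers. Let $U$ be independent and uniform on $[0,1)$. Adding independent copies of $U$ to two integers does not change the expected sign of their difference.

Let $N$ be a random multiset containing $N_u$ copies of each $u$. Keep each element independently with probability $\frac12$, and let $\xi$ be the sum of those kept. Then $\xi$ is a Poisson step with rates $\Pi/2$. Let $\mu_z^N$ be the law of $F(z+\xi)+U$ given $N$, and let $\mu_z=\mathbb E_N\mu_z^N$.

For fixed $N$ and $z$, apply Lemma 3 to the decisions to keep or discard. It gives

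$$\sum_uN_u\,\lambda\big(\mu_z^{N-u},\mu_{z+u}^{N-u}\big)^2\le C,$$

where $N-u$ is $N$ with one copy of $u$ removed. By the Poisson identity $\mathbb E[N_uf(N-u)]=\Pi(u)\mathbb Ef(N)$,

$$\sum_u\Pi(u)\,\mathbb E_N\,\lambda\big(\mu_z^N,\mu_{z+u}^N\big)^2\le C .$$

Apply Lemma 4 to each periodic sequence $t\mapsto\mu_{z+tu}^N$. Average over uniform $z$ and over $N$. Convexity of $[\cdot]_q^2$ yields

$$\sum_u\Pi(u)\sum_{m\ge0}4^{-m}\,\mathbb E_z[\Delta_{2^mu}\mu_z]_q^2\le C. \tag{10}$$

Replacing $F$ by $z\mapsto F(-z)$ shows that (10) also holds for the law $\mu'_z$ of $F(z-\xi)+U$.

Define the bilinear form $B(a,b)=\iint\operatorname{sgn}(t-s)\,a(ds)\,b(dt)$. If $a$ has total mass zero, then $B(a,b)=2\int a((-\infty,t))\,b(dt)$. For such $a$, Young's inequality [17], which applies because $q<2$, states that

$$|B(a,b)|\le2\big(1+\zeta(2/q)\big)[a]_q[b]_q. \tag{11}$$

Write $v=\xi+\xi'$ with $\xi'$ an independent copy of $\xi$. The point $z=x+\xi'$ is uniform and independent of $(\xi,\xi')$. Hence $H(y)=\mathbb E_zB(\mu'_z,\mu_{z+y})$. Summation by parts on the torus gives

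$$\Delta_u^2H(y)=\mathbb E_zB\big(\Delta_u\mu'_z,\Delta_u\mu_{z+y}\big).$$

By (11), uniformly in $y$,

$$|\Delta_u^2H(y)|\le C\big(\mathbb E_z[\Delta_u\mu'_z]_q^2+\mathbb E_z[\Delta_u\mu_z]_q^2\big).$$

Substitute $2^mu$ for $u$ and sum using (10). ∎

*Proof of Theorem 3.* The step (2) has rates $\Pi(2^je_k)=w_j$ and $\Pi(-e_k)=\bar w$. For $0\le\tau\le\frac12$, define

$$\Pi_\tau(u)=(1-\tau)\Pi(u)+\tau\Pi(-u),$$

and let $H_\tau$ be the corresponding function from Proposition 3. We must bound $H_0(0)$. At $\tau=\frac12$ the step is symmetric, so $H_{1/2}(0)=0$. It therefore suffices to prove $|\frac d{d\tau}H_\tau(0)|\le C\varepsilon$.

Put $\psi_k(s)=H_\tau(se_k)-H_\tau(-se_k)$. The derivative of $H(0)$ with respect to the rate of $u$ is $H(u)-H(0)$. By the definition of $\bar w$,

$$-\frac d{d\tau}H_\tau(0)=\sum_k\sum_{j=1}^Kw_j\big(\psi_k(2^j)-2^j\psi_k(1)\big).$$

Let $T_{k,m}=\psi_k(2^{m+1})-2\psi_k(2^m)$. The expression in parentheses equals $\sum_{m=0}^{j-1}2^{j-1-m}T_{k,m}$. For $m<K$, the choice of weights gives

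$$\sum_{j>m}w_j2^{j-1-m}\le\varepsilon(1+\varepsilon)^m4^{-m}=\varepsilon\sum_{i=0}^mw_i4^{i-m}.$$

Consequently,

$$\Big|\frac d{d\tau}H_\tau(0)\Big|\le\varepsilon\sum_k\sum_{i=0}^Kw_i\sum_{m\ge i}4^{i-m}|T_{k,m}|. \tag{12}$$

We next bound $T_{k,m}$ by fourth differences. Set

$$T'_{k,m}=T_{k,m+1}-8T_{k,m}=\psi_k(2^{m+2})-10\psi_k(2^{m+1})+16\psi_k(2^m).$$

If $S$ denotes translation by $2^me_k$, then

$$(S^4-S^{-4})-10(S^2-S^{-2})+16(S-S^{-1})=(S^2+4S-4S^{-1}-S^{-2})(S-2+S^{-1})^2 .$$

It follows that $|T'_{k,m}|\le10\|\Delta_{2^me_k}^2H_\tau\|_\infty$. Since $T_{k,m}$ is bounded, telescoping gives $T_{k,m}=-\sum_{l\ge m}8^{m-l-1}T'_{k,l}$. Thus

$$\sum_{m\ge i}4^{-m}|T_{k,m}|\le\frac14\sum_{l\ge i}4^{-l}|T'_{k,l}| .$$

Finally, $w_i\le2\Pi_\tau(2^ie_k)$. The right side of (12) is therefore at most

$$5\varepsilon\sum_k\sum_{i=0}^K\Pi_\tau(2^ie_k)\sum_{m\ge0}4^{-m}\big\|\Delta_{2^{m+i}e_k}^2H_\tau\big\|_\infty ,$$

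which is at most $C\varepsilon$ by Proposition 3. ∎

## E Proof: Confident Graphs Can Be Far from Acyclic

*Proof of Theorem 4.* Choose

$$K=\lfloor\tfrac14\log_2d\rfloor,\qquad\theta=(64\rho)^{1/K},\qquad1+\varepsilon=2^{2-p}\theta .$$

Then $\log(1+\varepsilon)=\Theta(2-p+\log\rho/\log d)$ and $\varepsilon\ge1/\log d$. If $\varepsilon>\frac12$, a single edge proves the theorem for a suitable $C$. We assume $\varepsilon\le\frac12$ and construct $G$ with $\operatorname{mas}(G)\le\frac12+C\varepsilon$.

*The step has margin $\rho$.* Since $1<\theta\le1+\varepsilon$,

$$s:=\sum_{j=0}^Kw_j2^{jp}=1+\frac{\varepsilon}{1+\varepsilon}\sum_{j=1}^K\theta^j\ge1+\frac{\theta-1}\theta\sum_{j=1}^K\theta^j=64\rho .$$

The variable $Z=\sum_{k,j}2^{jp}N_{kj}$ is at most $\|X\|_p^p$. It has mean $ds$ and variance at most $4^Kds\le d^{3/2}s$. Also $\|Y\|_p^p\le\sum_kY_k^2$, and this sum has mean at most $6d$ and variance $O(d)$. By Chebyshev's inequality, with probability $1-O(d^{-1/2})$,

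$$\|X\|_p^p\ge32\rho d\qquad\text{and}\qquad\|Y\|_p^p\le7d .$$

On this event $\|X\|_p>2\rho^{1/p}\|Y\|_p$. Then (1) holds, because

$$\|v_+\|_p\ge\|X\|_p-\|Y\|_p>\rho^{1/p}\|Y\|_p\ge\rho^{1/p}\|v_-\|_p .$$

*A weighted graph.* Let $M=d^2$ and $Q=\{0,\dots,M-1\}^d$. For uniform $x\in Q$, the probability that $x+v\notin Q$ is at most $\mathbb E\|v\|_1/M\le4/d$.

For $x,y\in Q$, set $\omega(x,y)=\Pr(v=y-x)$ if $y-x$ satisfies (1), and $\omega(x,y)=0$ otherwise. In particular, $\omega(x,x)=0$. We have discarded an event of probability $O(d^{-1/2})$, which is at most $\varepsilon$ for large $d$. Identify $Q$ with $\mathbb Z_M^d$ and apply Theorem 3. For every $F:Q\to\mathbb R$,

$$\tfrac12M^d\le\sum_{x,y}\omega(x,y)\le M^d,\qquad\sum_{x,y}\omega(x,y)\operatorname{sgn}(F(y)-F(x))\le C\varepsilon M^d. \tag{13}$$

*Removing the weights.* Let $R=d^2$, $V=Q\times\{1,\dots,R\}$, and $\phi(x,r)=x$. There are $n=d^{2d+2}\le d^{3d}$ nodes. Include each edge $((x,r),(y,r'))$ independently with probability $\omega(x,y)$. Every included edge satisfies (1). By (13) and Chebyshev's inequality, there are at least $Rn/4$ edges with probability $1-o(1)$.

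Fix a ranking of $V$, and let $\Gamma$ be the number of forward edges minus the number of backward edges. Choosing one copy of each $x\in Q$ induces a ranking of $Q$. Averaging (13) over independent uniform choices of these copies gives $\mathbb E\Gamma\le C\varepsilon Rn$.

The variable $\Gamma$ is a sum of independent terms bounded by $1$, with total variance at most $Rn$. Bernstein's inequality gives

$$\Pr\big(\Gamma>\mathbb E\Gamma+\varepsilon Rn\big)\le e^{-\varepsilon^2Rn/3}.$$

There are at most $e^{n\log n}$ rankings. Since $\varepsilon^2R\ge d^2/\log^2d$ and $\log n\le3d\log d$, a union bound shows that, with probability $1-o(1)$, every ranking has $\Gamma\le C\varepsilon Rn$. Some outcome has this property and at least $Rn/4$ edges. That graph satisfies $\operatorname{mas}(G)\le\frac12+C\varepsilon$. ∎
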